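# What Manifold Neural Networks Can Discriminate: Riemannian Quotients and Bounds on Depth

Claude

*Autonomous unpublished manuscript*

***Abstract*—Manifold neural networks (MNNs) are the limits of graph neural networks (GNNs) on graphs sampled from a manifold. We determine exactly what they can discriminate, allowing arbitrary width, biases and any continuous nonpolynomial nonlinearity. For a continuous signal on a closed connected smooth manifold, the points that no MNN separates form smooth, mutually equidistant submanifolds. These submanifolds are the points of a metric measure space. Two signals on two manifolds have the same averaged output under every MNN if and only if these spaces, with their signals, are isomorphic. We then bound the depth that is needed. For a residual set of metrics in dimension $d\ge2$, two layers are universal for every nonconstant signal, and they determine the manifold up to isometry among manifolds of the same dimension and volume. For every real-analytic metric and every signal, $d+2$ layers approximate the output of any deeper network. Three layers can be necessary. The statements on averaged outputs carry over to fixed GNNs with continuous frequency responses and Lipschitz nonlinearities on relatively sparse geometric graphs. The results are qualitative: we do not bound widths or margins.**

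***Index Terms*—Graph neural networks, manifold neural networks, discriminability, Weisfeiler–Leman test, submetries, relatively sparse graphs**

## I. INTRODUCTION

Point clouds and other geometric data are often processed by joining nearby samples and running a graph neural network (GNN) on the resulting graph. As the samples fill a manifold, the GNN approaches a manifold neural network (MNN), whose filters are functions of the Laplace–Beltrami operator [1]–[3]. What a fixed GNN can discriminate on large graphs is therefore decided by what its MNN can discriminate.

Wang, Ruiz and Ribeiro [1] study this limit on relatively sparse graphs. Their error bound favors filters that respond similarly to nearby frequencies. Following [4], they argue that nonlinearities recover the lost discriminability by moving energy between frequencies for later layers to use. The argument is informal. It does not say how much is recovered, what stays invisible, or how many layers the recovery takes.

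In this paper we address these three questions. We attach to a signal $f$ on a manifold $\mathcal M$ a quotient space $X$, whose points are smooth equidistant submanifolds of $\mathcal M$. Theorem 1 shows that MNNs see the distances, the measure and the signal on $X$, and nothing else. Theorem 2 shows that, for a generic metric in dimension at least two, every nonconstant signal has $X=\mathcal M$, and two layers already attain this. Thus one arbitrary nonconstant signal is enough to identify a generic shape of known dimension and volume. Theorem 3 treats every real-analytic metric, including the highly symmetric ones. It shows that discriminability stops growing after $d+2$ layers, whatever the signal, topology or curvature.

On finite graphs, message-passing GNNs match the Weisfeiler–Leman color refinement test [5], [6], whose one-hop rounds can number $n-1$ on $n$ nodes [7]. Grebík and Rocha [8] and Böker et al. [9] extend this theory to graphons, using iterated degree measures of unbounded depth. Our Proposition 1 is the manifold form of their algebraic argument. The geometric description and the depth bounds are our contribution. Keriven, Bietti and Vaiter [10] prove universality for particular latent-position models, and [11], [12] analyze the discriminability of shallow networks. In geometry, Lytchak and Radeschi [13] show that averaging over a closed singular Riemannian foliation with basic mean curvature commutes with the Laplacian. Mendes and Radeschi [14] show that Laplacian-invariant polynomial algebras define equidistant decompositions of the sphere into submanifolds, and [15] extends this to normal homogeneous spaces. Our Proposition 2 gives such a decomposition for heat-invariant algebras on every closed manifold.

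Section II defines the networks and Section III constructs the quotient. Section IV states the main results, Section V gives two examples, and Section VI concludes. Proofs are in the Appendix.

## II. PRELIMINARIES

All manifolds are smooth, closed, connected and Riemannian unless stated otherwise. We fix a continuous nonpolynomial function $\sigma:\mathbb R\to\mathbb R$, such as the ReLU.

### A. Geometric Graphs and Graph Neural Networks

Sample $x_1,\dots,x_n$ independently and uniformly from a $d$-dimensional manifold $\mathcal M\subset\mathbb R^N$ with $d\ge2$. Join $x_i$ and $x_j$ when $\|x_i-x_j\|^2\le\epsilon$, with weight
$$w_{ij}=\frac{2(d+2)\mathrm{Vol}(\mathcal M)}{n\,\alpha_d\,\epsilon^{d/2+1}},$$
where $\alpha_d$ is the volume of the unit ball. This is the graph of [1], rescaled so that its Laplacian $\mathbf L_n$ approximates the Laplace–Beltrami operator itself. We work in the relatively sparse regime
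$$\epsilon\to0,\qquad n\epsilon^{d/2}/(\log n)^{\gamma}\to\infty,\tag{1}$$
with $\gamma=3/2$ for $d=2$ and $\gamma=1$ for $d\ge3$. A GNN layer computes
$$\mathbf x_l^p=\sigma\Big(\sum_q h_l^{pq}(\mathbf L_n)\mathbf x_{l-1}^q+b_l^p\Big),\tag{2}$$
with frequency responses $h_l^{pq}$ and scalar biases $b_l^p$. The *output* is an affine combination of the last features. The *readout* is the average of the output over the nodes.

### B. Manifold Filters and Manifold Neural Networks

Let $\mu$ be the normalized volume of $\mathcal M$ and let $\mathcal L=-\mathrm{div}\circ\nabla$. Write $\Pi_\lambda$ for the eigenprojections of $\mathcal L$ and $P_t=e^{-t\mathcal L}$ for the heat filters. A *signal* is a continuous map $f=(f^1,\dots,f^F):\mathcal M\to\mathbb R^F$.

A *filter* is an operator $h(\mathcal L)$, with $h$ bounded, that maps $C(\mathcal M)$ into itself. Examples are the identity, the $P_t$, the diffusion filters $\int_0^\infty\tilde h(t)P_t\,dt$ of [1] with integrable $\tilde h$, and all bandlimited filters. An MNN with $\ell$ layers computes
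$$f_l^p=\sigma\Big(\sum_q h_l^{pq}(\mathcal L)f_{l-1}^q+b_l^p\Big),\qquad l=1,\dots,\ell,\tag{3}$$
starting from $f_0=f$, with any finite widths. We call the argument of $\sigma$ a *pre-activation*. The output $\Phi$ is an affine combination of the $f_\ell^p$, and the readout is $\int\Phi\,d\mu$. When two manifolds are compared, the same responses and coefficients are used on both.

## III. QUOTIENT CONSTRUCTION FROM MANIFOLD SIGNALS

All algebras below contain the constants, and closures are uniform. The *cells* of a closed algebra $\mathcal B\subset C(\mathcal M)$ are the maximal sets on which all its elements are constant. By the Stone–Weierstrass theorem, $\mathcal B$ consists of all continuous functions that are constant on its cells.

Let $\mathcal A_0=\mathrm{span}\{1,f^1,\dots,f^F\}$. For $\ell\ge1$ define
$$\mathcal E_\ell=\mathrm{span}\{\Pi_\lambda\varphi:\ \varphi\in\mathcal A_{\ell-1},\ \lambda\in\mathrm{spec}\,\mathcal L\},\tag{4}$$
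and let $\mathcal A_\ell$ be the closed algebra generated by $\mathcal E_\ell$. Let $\mathcal A$ be the closure of $\bigcup_\ell\mathcal A_\ell$. We write $x\sim_\ell y$ or $x\sim y$ when $x$ and $y$ share a cell of $\mathcal A_\ell$ or $\mathcal A$, respectively.

**Proposition 1** *The spaces $\mathcal A_\ell$ increase with $\ell$. For $\ell\ge1$, the outputs of $\ell$-layer MNNs form a dense subspace of $\mathcal A_\ell$, even if only linear combinations of heat filters are allowed. The algebra $\mathcal A$ is the smallest closed algebra that contains the components of $f$ and is invariant under every $P_t$.*

**Proof.** See Appendix A. ∎

**Definition 1** (Equitable partition) *A partition of $\mathcal M$ is equitable if it consists of the cells of a closed algebra that is invariant under every $P_t$.*

The cells of $\mathcal A$ thus form the coarsest equitable partition on whose cells $f$ is constant. On a graph, the corresponding object is the stable coloring. Although the signal is merely continuous, these cells turn out to be very regular.

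**Proposition 2** *In any equitable partition of $\mathcal M$, each cell is a compact smooth embedded submanifold without boundary, possibly disconnected, whose components have equal dimension. For any cells $C,C'$ and any $x\in C$,*
$$\mathrm{dist}(x,C')=\mathrm{dist}(C,C').\tag{5}$$

**Proof.** See Appendix B. ∎

By (5), the distance between cells is a metric, and the projection to the space of cells maps each closed ball onto the closed ball of the same radius. A map with this property is called a *submetry*.

**Definition 2** (Signal quotient) *The signal quotient of $(\mathcal M,f)$ is $(X,d_X,m,\bar f)$. Here $X$ is the set of cells of $\mathcal A$, with projection $\pi:\mathcal M\to X$ and distance $d_X$ between cells. The measure is $m=\pi_*\mu$, and $f=\bar f\circ\pi$. An isomorphism of signal quotients is a surjective isometry that preserves $m$ and $\bar f$.*

## IV. DISCRIMINABILITY OF MNNS AND GNNS

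### A. Networks of Arbitrary Depth

**Theorem 1** (Complete invariant) *Let $f$ and $f'$ be signals with $F$ components on $\mathcal M$ and $\mathcal M'$.*

*(a) The closure of the set of MNN outputs on $(\mathcal M,f)$ is $\{a\circ\pi:a\in C(X)\}$.*

*(b) Every MNN has the same readout on $(\mathcal M,f)$ and $(\mathcal M',f')$ if and only if their signal quotients are isomorphic.*

**Proof.** See Appendix C. ∎

The two manifolds may have different dimensions. The invariant contains no spectral data, although the networks are built from the spectrum. For a constant signal $X$ is a point, and the networks learn nothing about $\mathcal M$. For most metrics this is the only way to lose information about the points of $\mathcal M$, as we show next.

### B. Generic Manifolds

**Theorem 2** (Two layers on generic manifolds) *Let $d\ge2$. There is a residual set of smooth metrics on $\mathcal M$, in the $C^\infty$ topology, for which the following hold for every nonconstant signal $f$.*

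*(a) The outputs of two-layer MNNs are dense in $C(\mathcal M)$.*

*(b) Let $(\mathcal M',f')$ be any manifold and signal with the same readouts as $(\mathcal M,f)$ under all two-layer MNNs. Then there is a Riemannian submersion $\tau:\mathcal M'\to\mathcal M$ with $f'=f\circ\tau$. If the dimensions and volumes agree, $\tau$ is an isometry.*

**Proof.** See Appendix D. ∎

The depth in (a) is optimal. If $f$ is an eigenfunction, one layer produces only functions of $f$, and these cannot separate points when $d\ge2$. The volume condition in (b) is needed because Riemannian coverings preserve all readouts.

The proof makes the frequency mixing of [1], [4] precise. For a generic metric, any nonconstant eigenfunction $\phi_j$ and any eigenfunction $\phi_k$, some pointwise function of $\phi_j$ has a nonzero component along $\phi_k$. One nonlinear layer therefore connects each nonzero frequency to all frequencies.

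### C. A Depth Bound in Terms of the Dimension

Spheres, flat tori and other symmetric manifolds have repeated eigenvalues, and the proof of Theorem 2 does not apply to them. The next result needs no genericity.

**Theorem 3** (Depth bound) *Let $\mathcal M$ and $\mathcal M'$ be real-analytic, with real-analytic metrics and dimensions $d$ and $d'$. Let $f$ and $f'$ be continuous signals on them.*

*(a) $\mathcal A_{d+2}=\mathcal A$. Hence the output of any MNN on $(\mathcal M,f)$ is a uniform limit of outputs of MNNs with $d+2$ layers.*

*(b) If the signal quotients are not isomorphic, some MNN with $\min(d,d')+1$ layers has different readouts on $(\mathcal M,f)$ and $(\mathcal M',f')$.*

**Proof.** See Appendix E. ∎

For analytic surfaces, three layers therefore distinguish any two signals that can be distinguished at all. The proof follows the rank of the features from layer to layer. Once the rank fails to grow, almost every cell is final, and one more layer settles the remaining cells by measuring distances.

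Full discriminability also does not require filters that resolve arbitrarily high frequencies.

**Corollary 1** *(a) Fix $t_0>0$. On any $(\mathcal M,f)$, MNNs of unrestricted depth whose filters are linear combinations of the identity and $P_{t_0}$ have outputs dense in $\mathcal A$.*

*(b) Let $\mathcal M$ and its metric be real-analytic, and let $\sigma$ be the ReLU. For each $f$, there is a single MNN with $d+2$ layers and smooth, compactly supported frequency responses whose last features separate all cells of $\mathcal A$.*

**Proof.** See Appendix F. ∎

The width and bandwidth in (b) depend on $(\mathcal M,f)$.

### D. GNNs on Relatively Sparse Graphs

**Corollary 2** *Let $\sigma$ be Lipschitz, and consider fixed networks whose filters have continuous frequency responses. Sample graphs and signals from $(\mathcal M,f)$ and $(\mathcal M',f')$, of dimensions at least two, in the regime (1). Then the GNN readouts converge in probability. Some GNN has different limits on the two sequences if and only if the signal quotients are not isomorphic.*

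*In that case two layers suffice if $(\mathcal M,f)$ is as in Theorem 2, and $\min(d,d')+1$ layers suffice if both metrics are real-analytic.*

**Proof.** See Appendix F. ∎

## V. EXAMPLES

**Indistinguishable signals that no isometry relates.** Ferus, Karcher and Münzner [16] construct two incongruent isoparametric families on $S^{15}$ with multiplicities $(4,3)$. Their defining quartic polynomials $f$ and $f'$ both satisfy
$$|\nabla f|^2=16(1-f^2),\qquad\mathcal Lf=72f-c,$$
with the same constant $c$. By the chain rule, $\mathcal L$ acts on polynomials in $f$ and on polynomials in $f'$ by the same formula, without raising the degree. So $P_t$ does too. Letting $t\to\infty$ shows that $f$ and $f'$ have the same distribution. It follows from Proposition 1 that all readouts agree, although no isometry of the sphere carries $f$ to $f'$. These signals play the role that regular graphs play for color refinement.

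**Three layers can be necessary.** Write points of $S^{15}$ as $x=(a_1,a_2,b_1,b_2)\in(\mathbb R^4)^4$, and let $f$ have the four components $\langle a_i,b_j\rangle$. These are eigenfunctions, so $\mathcal A_1$ consists of the continuous functions of $f$. Put $Q_A(x)=x^TAx$ and
$$A_Y=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}\otimes I_4,\qquad Y\in\mathbb R^{2\times2}.$$
The functions $\exp Q_{A_Y}$ span a dense subspace of $\mathcal A_1$.

For $|s|<1/4$, let $x_s$ consist of four orthogonal vectors with $|a_i|^2=\frac14+s$ and $|b_j|^2=\frac14-s$. The moment $x_s^TA_Y^kx_s$ vanishes for odd $k$ and equals $\frac12\mathrm{tr}(YY^T)^{k/2}$ for even $k$. It does not depend on $s$, so some orthogonal map commuting with $A_Y$ carries $x_0$ to $x_s$. This map preserves $P_t\exp Q_{A_Y}$. Hence $x_0\sim_2x_s$.

On the sphere, $|\nabla Q_A|^2=4(Q_{A^2}-Q_A^2)$. By (7) below, $Q_A\in\mathcal A_\ell$ therefore implies $Q_{A^2}\in\mathcal A_{\ell+1}$. Thus $\mathcal A_2$ contains $|a_1|^2+|b_1|^2$ and $|a_2|^2+|b_1|^2$, and so contains $|a_1|^2-|a_2|^2$. Then $\mathcal A_3$ contains $|a_1|^2+|a_2|^2$, which separates the points $x_s$.

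## VI. CONCLUSION

MNNs determine exactly a metric measure quotient of their input, and the cells of this quotient are smooth and equidistant. In dimension at least two, for generic metrics and nonconstant signals, the quotient is the whole manifold and two layers recover it. For analytic metrics, $d+2$ layers always suffice.

We have not proved a depth bound for smooth metrics that are neither analytic nor generic, and we do not know whether the worst-case depth grows with $d$. Bounds on widths and margins, which are needed to turn Corollary 2 into sample sizes, also remain open.

## APPENDIX

Throughout, $K$ is either $\mathcal M$ or the disjoint union $\mathcal M\sqcup\mathcal M'$, carrying the signal $f$ on the first component and $f'$ on the second. Operators act on each component, and the distance between components is infinite. The spaces $\mathcal E_\ell$, $\mathcal A_\ell$ and $\mathcal A$ are defined on $K$ as before.

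### A. Proof of Proposition 1

We prove the proposition on $K$. For continuous $\psi$, the series $P_t\psi=\sum_\lambda e^{-t\lambda}\Pi_\lambda\psi$ converges uniformly, and $P_t\psi\to\psi$ uniformly as $t\to0$. Apply this to $\psi=h(\mathcal L)\varphi$ with $\varphi\in\mathcal A_{\ell-1}$. It shows that every filter, including the identity, maps $\mathcal A_{\ell-1}$ into $\overline{\mathcal E_\ell}$. Conversely,
$$\Pi_\lambda\varphi=\lim_{t\to\infty}e^{t\lambda}\Big(P_t\varphi-\sum_{\lambda'<\lambda}e^{-t\lambda'}\Pi_{\lambda'}\varphi\Big)\tag{6}$$
uniformly. By induction on $\lambda$, the space $\overline{\mathcal E_\ell}$ is the closed span of the $P_t\varphi$ with $t>0$ and $\varphi\in\mathcal A_{\ell-1}$.

Suppose that the outputs of depth $\ell-1$ are dense in $\mathcal A_{\ell-1}$, which is trivial for $\ell=1$. Networks can be run in parallel, so the pre-activations of layer $\ell$ form a dense subspace of $\overline{\mathcal E_\ell}$, even with combinations of heat filters only. By [17], the functions $z\mapsto\sigma(c\cdot z+b)$ span a dense subspace of the continuous functions on any compact subset of $\mathbb R^k$. Hence the outputs of depth $\ell$ are dense in $\mathcal A_\ell$.

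Finally, $P_t\mathcal A_\ell\subset\mathcal A_{\ell+1}$, so $\mathcal A$ is invariant. By (6), any closed invariant algebra containing $\mathcal A_0$ contains every $\mathcal A_\ell$. ∎

We record three consequences.

*Derivatives.* If $\ell\ge1$ and $\varphi,\psi\in\mathcal A_\ell$ are smooth, then
$$\mathcal L\varphi=\lim_{t\to0}\frac{\varphi-P_t\varphi}{t}\in\mathcal A_{\ell+1},\qquad2\langle\nabla\varphi,\nabla\psi\rangle=\varphi\mathcal L\psi+\psi\mathcal L\varphi-\mathcal L(\varphi\psi)\in\mathcal A_{\ell+1}.\tag{7}$$
Likewise, these operations preserve the smooth elements of any closed invariant algebra.

*Restriction.* The restriction of $\mathcal A_\ell(K)$ to $\mathcal M$ is dense in $\mathcal A_\ell(\mathcal M)$. So the relations $\sim_\ell$ and $\sim$ on $K$ restrict to those on $\mathcal M$. Since $\Pi_\lambda$ has finite rank, $\mathcal E_\ell(K)$ restricts onto $\mathcal E_\ell(\mathcal M)$.

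*Equal readouts.* All readouts of depth $\ell$ agree if and only if $\mu$ and $\mu'$ have the same image on the space of cells of $\mathcal A_\ell(K)$. Both measures have full support, so each cell then meets both components. The same holds for all depths together, with $\mathcal A$ in place of $\mathcal A_\ell$.

### B. Proof of Proposition 2

**Lemma 1** *Let $C$ be a cell of a closed algebra $\mathcal B\subset C(K)$. If $P_t\varphi(x)=P_t\varphi(y)$ for all $\varphi\in\mathcal B$ and $t>0$, then $\mathrm{dist}(x,C)=\mathrm{dist}(y,C)$.*

**Proof.** Varadhan's formula [18] states that the heat kernel satisfies $-4t\log p_t(x,z)\to\mathrm{dist}(x,z)^2$ uniformly on each component. For continuous $\varphi\ge0$ it gives
$$-4t\log P_t\varphi(x)\to\mathrm{dist}(x,\{\varphi>0\})^2.$$
Since $\mathcal B$ is separable, it contains a function $\psi\ge0$ whose zero set is $C$. Take $\varphi=(1-k\psi)_+$ and let $k\to\infty$. ∎

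Now let $\mathcal B\subset C(\mathcal M)$ be closed and invariant. Lemma 1 gives (5), so the cells are the fibers of a submetry. We use two published facts.

- Every fiber of a submetry defined on a Riemannian manifold has positive reach [19].
- If $C$ has positive reach and $x\in C$, then the blow-ups $s^{-1}\exp_x^{-1}(C)$ converge locally, as $s\to0$, to a closed convex cone $T_x$ [20, Theorem 4.8].

Fix a cell $C$. By (5), $\rho=\mathrm{dist}(\cdot,C)^2$ lies in $\mathcal B$. So $u_t=P_t\rho$ is a smooth element of $\mathcal B$, and in particular it is constant on $C$.

Rescale distances by $t^{-1/2}$ around $x\in C$. The metric converges smoothly on compact sets to the Euclidean metric. The function $\rho/t$ converges locally uniformly to $\mathrm{dist}(\cdot,T_x)^2$, and it is bounded by the squared rescaled distance to $x$. The short-time heat kernel expansion, Gaussian upper bounds and interior parabolic estimates give
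$$t^{-1}u_t(\exp_x(\sqrt t\,v))\longrightarrow U_x(v):=\mathbb E\,\mathrm{dist}(v+Z,T_x)^2\quad\text{in }C^2_{\rm loc},\tag{8}$$
where $Z\sim N(0,2I)$.

*Step 1: the cones are subspaces of equal dimension.* Since $u_t$ is constant on $C$, we have $U_x(v)=U_x(0)$ for $v\in T_x$. For such $v$, convexity gives $T_x+v\subset T_x$. Hence
$$\mathrm{dist}(v+z,T_x)\le\mathrm{dist}(z,T_x)\quad\text{for all }z.$$
Equality of the expectations forces equality for every $z$, by continuity. Taking $z=-v$ gives $-v\in T_x$. Thus $T_x$ is a subspace, of some dimension $k$, and
$$U_x(v)=\mathrm{dist}(v,T_x)^2+2(d-k).$$
In particular $u_t(x)/t\to2(d-k)$. The left side does not depend on $x\in C$, so neither does $k$.

*Step 2: locally, $C$ lies in a smooth $k$-manifold.* By (8), $\nabla u_t(x)\to0$, and $\mathrm{Hess}\,u_t(x)$ converges to a form of rank $d-k$. Choose smooth functions $\varphi_a\in\mathcal B$ whose gradients at $x$ form a basis of
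$$\{\nabla\varphi(x):\varphi\in\mathcal B\cap C^\infty\}.$$
There are coefficients $c_a(t)\to0$ such that $\psi=u_t-\sum_ac_a(t)\varphi_a$ has $\nabla\psi(x)=0$. For small $t$, the Hessian of $\psi$ at $x$ has rank at least $d-k$.

By (7), $|\nabla\psi|^2\in\mathcal B$. It vanishes at $x$, so it vanishes on all of $C$. In a chart at $x$, some $d-k$ partial derivatives of $\psi$ have independent differentials. Their common zero set is a smooth $k$-dimensional submanifold $W$ that contains $C$ near $x$.

*Step 3: $C=W$ near $x$.* This is clear if $k=0$. Otherwise, comparing dimensions gives $T_y=T_yW$ for all $y\in C$ near $x$. Suppose that $z\in W\setminus C$ is close to $x$. In a chart of $W$, take a point $y\in C$ nearest to $z$. Then $y$ lies on the boundary of an open ball that misses $C$. So $T_y$ is contained in a half-space of $T_yW$, a contradiction. ∎

### C. Proof of Theorem 1

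Part (a) follows from Proposition 1 and the Stone–Weierstrass theorem.

For (b), suppose first that all readouts agree. Every cell of $\mathcal A(K)$ meets both components, and its two parts are cells of $\mathcal M$ and $\mathcal M'$. This defines a bijection $X\to X'$ that preserves the measures and signals. Take $x\in\mathcal M$ and $y\in\mathcal M'$ in one cell, and let $C$ be any cell of $K$. Lemma 1 gives
$$\mathrm{dist}(x,C\cap\mathcal M)=\mathrm{dist}(y,C\cap\mathcal M').$$
So the bijection is an isometry.

For the converse, we show that $(X,d_X,m)$ determines the action of every filter. The argument is familiar for quotients by isometry groups [21]. Identify $H=L^2(X,m)$ with the $L^2$ closure of $\mathcal A$. It is invariant under $P_t$, so it reduces $\mathcal L$. Let $\mathcal L_X$ be the part of $\mathcal L$ in $H$.

For a Lipschitz function $a$ on $X$, put
$$\mathrm{lip}\,a(\xi)=\limsup_{r\to0}\ r^{-1}\sup_{d_X(\xi,\xi')\le r}|a(\xi')-a(\xi)|.$$
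Since $\pi$ maps balls onto balls, $\mathrm{lip}(a\circ\pi)=(\mathrm{lip}\,a)\circ\pi$. Rademacher's theorem gives
$$\int_{\mathcal M}|\nabla(a\circ\pi)|^2\,d\mu=\int_X(\mathrm{lip}\,a)^2\,dm.\tag{9}$$

By finite rank and (6), $\Pi_\lambda H=\Pi_\lambda\mathcal A\subset\mathcal A$. So the eigenfunctions of $\mathcal L_X$ are smooth elements of $\mathcal A$. They are Lipschitz on $X$, because $d_X$ is the distance between cells. They also span a core for the quadratic form of $\mathcal L_X$. That form is therefore the closure of the right side of (9), which depends only on $(X,d_X,m)$.

An isomorphism of quotients thus intertwines $h(\mathcal L_X)$ and $h(\mathcal L_{X'})$ for every $h$. It also preserves the inputs, pointwise operations and integrals. Induction over the layers shows that all readouts agree. ∎

### D. Proof of Theorem 2

Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues, with orthonormal eigenfunctions $\phi_j$. In this appendix, integrals use the unnormalized volume.

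**Lemma 2** *Let $d\ge2$ and $j,k\ge1$. The smooth metrics for which $\lambda_j$ and $\lambda_k$ are simple and*
$$I_\chi:=\int\chi(\phi_j)\,\phi_k\ne0\quad\text{for some smooth }\chi$$
*form an open dense set.*

**Proof.** Simple eigenfunctions depend continuously on the metric, up to sign, so the set is open. Simplicity of $\lambda_j$ and $\lambda_k$ is an open dense condition [22]. If the lemma fails, there is therefore a nonempty open set of metrics on which both are simple and $I_\chi=0$ for every $\chi$. Fix a metric $g$ in this set and vary it as $e^{2sw}g$, with $w$ smooth.

A simple eigenpair $(\lambda,\phi)$ depends smoothly on $s$ and satisfies
$$\int e^{(d-2)sw}\langle\nabla\phi,\nabla v\rangle=\lambda\int e^{dsw}\phi v$$
for all $v$, where gradients and volume refer to $g$. Given $a\perp\phi$, let $v\perp\phi$ solve $(\mathcal L-\lambda)v=a$. Differentiating at $s=0$ gives
$$\int a\dot\phi=-\int w\big[(d-2)\langle\nabla\phi,\nabla v\rangle-d\lambda\phi v\big].\tag{10}$$

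Put $a_1=\chi'(\phi_j)\phi_k$ and $a_2=\chi(\phi_j)$. Then $a_2\perp\phi_k$. Also $a_1\perp\phi_j$, by the hypothesis applied to $r\mapsto r\chi'(r)$. Let $v_1\perp\phi_j$ and $v_2\perp\phi_k$ solve
$$(\mathcal L-\lambda_j)v_1=a_1,\qquad(\mathcal L-\lambda_k)v_2=a_2.$$
We have
$$0=\dot I_\chi=\int a_1\dot\phi_j+\int a_2\dot\phi_k+d\int w\,\chi(\phi_j)\phi_k.$$
Since $w$ is arbitrary, (10) yields the pointwise identity
$$d\,\chi(\phi_j)\phi_k=(d-2)\big[\langle\nabla\phi_j,\nabla v_1\rangle+\langle\nabla\phi_k,\nabla v_2\rangle\big]-d\big[\lambda_j\phi_jv_1+\lambda_k\phi_kv_2\big].\tag{11}$$
It is linear in $\chi$, so it also holds for complex $\chi$.

By Sard's theorem, the range of $\phi_j$ contains an open interval of regular values. Take a nonzero smooth $\eta$ with compact support in this interval. Set $\chi(r)=\eta(r)e^{\mathrm i\kappa r}$ and let $\kappa\to\infty$. If $b$ is bounded in $C^1$ and supported in the support of $\eta(\phi_j)$, one integration by parts gives
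$$\|be^{\mathrm i\kappa\phi_j}\|_{H^{-1}}=O(\kappa^{-1}).$$
Hence $\|v_2\|_{H^1}=O(\kappa^{-1})$. Next let
$$v_1^0=\mathrm i\kappa^{-1}|\nabla\phi_j|^{-2}\chi(\phi_j)\phi_k.$$
The terms of order $\kappa$ in $(\mathcal L-\lambda_j)v_1^0-a_1$ cancel, leaving a function $be^{\mathrm i\kappa\phi_j}$ of the above kind. Also $\|v_1^0\|_{L^2}=O(\kappa^{-1})$. It follows that $\|v_1-v_1^0\|_{H^1}=O(\kappa^{-1})$. In $L^2$, therefore,
$$v_1=O(\kappa^{-1}),\qquad\langle\nabla\phi_j,\nabla v_1\rangle=-\chi(\phi_j)\phi_k+O(\kappa^{-1}).$$

Substituting into (11) gives
$$(2d-2)\,\|\eta(\phi_j)\phi_k\|_{L^2}=O(\kappa^{-1}).$$
The left side does not depend on $\kappa$, so $\phi_k$ vanishes on a nonempty open set. This contradicts unique continuation [23]. ∎

Take a metric in the intersection of these sets over all $j,k\ge1$. Its spectrum is simple. A nonconstant signal has a nonzero component along some $\phi_j$ with $j\ge1$, so $\phi_j\in\mathcal E_1$. Then $\chi(\phi_j)\in\mathcal A_1$ for every $\chi$, and Lemma 2 gives $\phi_k\in\mathcal E_2$ for every $k$. The eigenfunctions span a dense subspace of $C^\infty(\mathcal M)$, which proves (a).

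For (b), each cell of $\mathcal A_2(K)$ meets both components, and by (a) it contains exactly one point of $\mathcal M$. This defines a continuous surjection $\tau:\mathcal M'\to\mathcal M$ with $f'=f\circ\tau$.

Each $\phi_k$ is the restriction of an element of $\mathcal E_2(K)$. Applying $\Pi_{\lambda_k}$, we may take this element to be an eigenfunction on $K$. Its restriction to $\mathcal M'$ is $\phi_k\circ\tau$, which is therefore smooth and satisfies
$$\mathcal L'(\phi_k\circ\tau)=\lambda_k\,\phi_k\circ\tau.$$
Eigenfunctions provide local coordinates at every point of $\mathcal M$, so $\tau$ is smooth. By density, $\mathcal L'(a\circ\tau)=(\mathcal La)\circ\tau$ for all smooth $a$. The product identity in (7) then gives $|\nabla(a\circ\tau)|^2=|\nabla a|^2\circ\tau$, so $\tau$ is a Riemannian submersion. If the dimensions agree, it is a Riemannian covering. If the volumes also agree, its degree is one. ∎

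### E. Proof of Theorem 3

Here $K$ and its metric are real-analytic, so all eigenfunctions are real-analytic. We first show that $\mathcal A$ is generated from $\mathcal E_1$ by local operations.

**Lemma 3** *Let $\mathcal D$ be the smallest algebra that contains $\mathcal E_1$ and is closed under $\mathcal L$. Then $\overline{\mathcal D}=\mathcal A$.*

**Proof.** By (7), $\mathcal D\subset\mathcal A$. Also $\mathcal A_0\subset\overline{\mathcal E_1}\subset\overline{\mathcal D}$. It remains to show that $\overline{\mathcal D}$ is invariant under $P_t$.

Let $x,y$ share a cell of $\overline{\mathcal D}$, and let $\varphi\in\mathcal D$. Since $\varphi$ is analytic, Cauchy's estimates give $\|\mathcal L^k\varphi\|_{L^2}\le C^{k+1}(2k)!$. Optimizing over $k$ and using Sobolev's inequality gives $\|\Pi_\lambda\varphi\|_\infty\le C'e^{-c\sqrt\lambda}$. The number of eigenvalues grows polynomially, so
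$$J(s)=\sum_\lambda\cos(s\sqrt\lambda)\,\big[\Pi_\lambda\varphi(x)-\Pi_\lambda\varphi(y)\big]$$
is holomorphic in a strip around the real axis.

Its odd derivatives at $0$ vanish. Its even derivatives are $\pm[\mathcal L^k\varphi(x)-\mathcal L^k\varphi(y)]$, which vanish because $\mathcal L^k\varphi\in\mathcal D$. Thus $J\equiv0$. Averaging against $\cos(s\sqrt\lambda)$ over long intervals shows that every coefficient vanishes. Hence $P_t\varphi(x)=P_t\varphi(y)$, and $P_t\varphi\in\overline{\mathcal D}$ by Stone–Weierstrass. ∎

The *rank* of a space of smooth functions at $x$ is the dimension of the span of their differentials at $x$.

**Lemma 4** *Let $q\ge1$. Suppose that $u=(u_1,\dots,u_q)$, with $u_a\in\mathcal E_j$, has rank $q$ somewhere in each component of $K$. Suppose also that $\mathcal E_{j+1}$ has rank at most $q$ everywhere. Then there is a set $G\subset K$ of full measure such that, for $x\in G$ and $y\in K$, $x\sim_{j+1}y$ implies $x\sim y$.*

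**Proof.** By analyticity, the critical points of $u$ form a null set. So preimages under $u$ of Lebesgue null sets are null. The critical values form a compact null set.

Cover the regular values in $u(K)$ by countably many balls $D$ of regular values. By Ehresmann's theorem, $u$ is a trivial bundle over each $D$. Thus $u^{-1}(D)$ has finitely many components $\Omega_i$, and each $u:\Omega_i\to D$ is an analytic submersion with connected fibers.

For $w\in\mathcal E_{j+1}$, the rank hypothesis puts $dw$ in the span of the $du_a$ on $\Omega_i$. Therefore $w=W_i\circ u$ on $\Omega_i$, with $W_i$ analytic on $D$. Call $i$ and $i'$ *twins* if $W_i=W_{i'}$ for every $w\in\mathcal E_{j+1}$. We allow $i=i'$.

If $i$ and $i'$ are not twins, the points of $D$ where $W_i=W_{i'}$ for every $w$ lie in the zero set of a nonzero analytic function. They form a null set. Remove these countably many null sets from the regular values, and let $G$ be the preimage of what remains.

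Let $x\in G$ and $y\sim_{j+1}x$. Then $u(x)=u(y)$, and $x\in\Omega_i$, $y\in\Omega_{i'}$ for some twins $i,i'$. On $\Omega=\Omega_i\cup\Omega_{i'}$, every element of $\mathcal A_{j+1}$ is a single function of $u$. By (7), this applies to $\mathcal Lu_a$ and $\langle\nabla u_a,\nabla u_b\rangle$. So on $\Omega$,
$$\mathcal Lu_a=\beta_a(u),\qquad\langle\nabla u_a,\nabla u_b\rangle=\Gamma_{ab}(u),$$
with $\beta_a$ and $\Gamma_{ab}$ smooth. For every smooth $\psi$ on $D$, the chain rule gives
$$\mathcal L(\psi\circ u)=\Big(\sum_a\beta_a\partial_a\psi-\sum_{a,b}\Gamma_{ab}\partial_a\partial_b\psi\Big)\circ u\quad\text{on }\Omega.$$

The smooth functions on $K$ that are functions of $u$ on $\Omega$ thus form an algebra closed under $\mathcal L$. It contains $\mathcal E_1$, hence $\mathcal D$. All elements of $\mathcal D$ therefore agree at $x$ and $y$, and Lemma 3 gives $x\sim y$. ∎

*Proof of (a).* The claim is trivial for constant $f$. Otherwise, let $R_\ell$ be the maximal rank of $\mathcal E_\ell$ on $\mathcal M$. Since
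$$1\le R_1\le\dots\le R_{d+1}\le d,$$
there is $j\le d$ with $R_j=R_{j+1}$. Lemma 4 applies with $q=R_j$.

Suppose that $x\sim_{j+2}y$. For $z\in G$, the cell of $z$ in $\mathcal A_{j+1}$ is also its cell in $\mathcal A$. Lemma 1 with $\mathcal B=\mathcal A_{j+1}$, together with (5), gives
$$d_X(\pi x,\pi z)=d_X(\pi y,\pi z).$$
The set $G$ is dense, so we may let $z\to x$ and obtain $\pi x=\pi y$. Thus $\mathcal A_{j+2}$ and $\mathcal A$ have the same cells, and they are equal.

*Proof of (b).* Assume that $d\le d'$ and that all readouts of depth $d+1$ agree. Every finite tuple of functions in $\mathcal E_{d+1}(K)$ then has the same image on $\mathcal M$ as on $\mathcal M'$. By Sard's theorem and the implicit function theorem, a $q$-tuple has rank $q$ somewhere exactly when its image has nonempty interior. So for $\ell\le d+1$, the space $\mathcal E_\ell(K)$ has the same maximal rank $R_\ell$ on both components, and a tuple attaining it on one attains it on the other.

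If $R_1=0$, the two signals are the same constant and there is nothing to prove. Otherwise choose $j\le d$ with $R_j=R_{j+1}$, and apply Lemma 4 on $K$.

Let $\pi_{j+1}$ be the projection onto the cells of $\mathcal A_{j+1}(K)$. For $\varphi\in\mathcal A(K)$, let $a$ assign to each such cell the maximum of $\varphi$ on it. This function is upper semicontinuous, hence measurable, and $\varphi=a\circ\pi_{j+1}$ on $G$. Since $j+1\le d+1$, the measures $\mu$ and $\mu'$ have the same image under $\pi_{j+1}$. Therefore $\int\varphi\,d\mu=\int\varphi\,d\mu'$. All readouts of all depths agree, and the quotients are isomorphic by Theorem 1. ∎

### F. Proofs of Corollaries 1 and 2

*Corollary 1(a).* As in Appendix A, the closure of these outputs is an algebra that contains $\mathcal A_0$ and is invariant under $P_{t_0}$. Taking $t\in t_0\mathbb N$ in (6) shows that it is invariant under every $\Pi_\lambda$. So it contains $\mathcal A$.

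*Corollary 1(b).* Each $\Pi_\lambda$ is a filter with a smooth, compactly supported response. It has finite rank, so it has the same image on $\mathcal A_{\ell-1}$ as on any dense subspace. By induction, every element of $\mathcal E_\ell$ is exactly a pre-activation in layer $\ell$ of a network with such filters.

By Theorem 3, the set $\{(x,y):x\sim y\}$ is the common zero set of the analytic functions $w(x)-w(y)$ with $w\in\mathcal E_{d+2}$. The ring of real-analytic functions on a compact analytic manifold is Noetherian [24], so finitely many $w$ suffice. Use $\sigma(w)$ and $\sigma(-w)$ as the last features. ∎

*Corollary 2.* Let $S_n$ be the sampling operator, and let $\|\mathbf v\|_n^2=n^{-1}\sum_iv_i^2$. We use the spectral convergence theorem of [25]. In the regime (1), for each fixed $k$, the $k$-th eigenvalue of $\mathbf L_n$ converges in probability to $\lambda_k$. Moreover, each corresponding unit eigenvector is within $o(1)$, in $\|\cdot\|_n$ and in probability, of the sample of a $\lambda_k$-eigenfunction.

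Counting dimensions, the sample of any fixed $\lambda$-eigenfunction is within $o(1)$ of the span of the graph eigenvectors whose eigenvalues tend to $\lambda$. For a filter with continuous response $h$, it follows that
$$\|h(\mathbf L_n)S_n\varphi-S_nh(\mathcal L)\varphi\|_n\to0\tag{12}$$
in probability whenever $\varphi$ is a finite sum of eigenfunctions. The boundedness of $h$, approximation in $L^2(\mu)$ and the law of large numbers extend (12) to every continuous $\varphi$.

Since $\sigma$ is Lipschitz, induction over the layers shows that the GNN readout converges to the MNN readout. Heat filters have continuous responses and suffice by Proposition 1. The first claim now follows from Theorem 1, and the depth $\min(d,d')+1$ from Theorem 3. If $(\mathcal M,f)$ is as in Theorem 2 and all two-layer readouts agree, the map $\tau$ of Appendix D preserves the measures and intertwines all filters. Then all readouts agree and the quotients are isomorphic, so two layers suffice in that case. ∎
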